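# Deficiency of Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greenshtein proved that, under completeness, sufficiency at every fixed sample size implies sequential sufficiency. We find what replaces this principle when sufficiency is only approximate, for two classes of experiments. For linear normal experiments with known covariance and finitely many stages, the sequential deficiency in Hellinger distance is computed exactly. In total variation it is at most a universal constant times the root sum of squares of the fixed size deficiencies. For i.i.d. sampling from two regular parametric models, with large samples and a uniformly small relative shortfall of information, we obtain the limiting sequential deficiency with its exact constant. This requires either a condition on the Fisher informations, automatic when the models coincide, or a bound on the horizon. Applications to regular models are an integral test for sublinear delays and the sharp number of interim looks needed to imitate continuous monitoring.

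## INTRODUCTION

A statistician must act repeatedly while data arrive, and is given one stream of observations in place of another. The available stream may come from a different instrument, arrive late, or be opened only in batches. How much can the substitution cost in the worst sequential decision problem?

Greenshtein [5] characterized the case of zero cost. His main theorem states that, under bounded completeness, it suffices to compare the streams at each fixed sample size. Norberg [14] extended Le Cam's deficiency and randomization criterion [10] to filtered experiments. Later papers rank experiments for special classes of dynamic problems [15, 18], or for a single decision after optional stopping [12]. The calculations of a positive deficiency that we know of concern one sample size. They cover linear normal experiments [17] and the value of additional observations [1, 7, 11, 13].

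We compute the sequential deficiency $\delta$. It is not controlled by the largest fixed size deficiency, even for a normal mean: shortfalls at different scales of the sample size add in squares.

Here is the main result. Let $P_\theta$ and $Q_\theta$ be regular models on a compact convex parameter set, with Fisher informations $J_P$ and $J_Q$. Let $\lambda$ be the largest eigenvalue of $J_P^{-1}J_Q$ over all $\theta$, and let $k$ be its largest multiplicity. At stage $t$ one statistician has $a_t$ observations from $P_\theta$ and the other has $b_t$ from $Q_\theta$. Plot the shortfall $(b_t-a_t/\lambda)_+$ against $b_t^2$, and let $H$ be the least nondecreasing concave majorant through the origin. Suppose $b_1\to\infty$ and the relative shortfall tends to zero uniformly in $t$. Then

$$\delta=2\Phi\left(\sqrt{\frac k8\int_0^\infty H'(z)^2\,dz}\right)-1+o(1).$$

This holds for every pair of regular models if the final sample size is at most $\exp(o(\sqrt{b_1}))$. It holds for all horizons, including infinite ones, if the multiplicity $k$ is attained on an open set, as it is when $P=Q$.

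Two consequences hold in any regular $d$-dimensional model. A nondecreasing delay $\ell(t)=o(t)$ is eventually harmless if $\sum\ell(t)^2/t^3<\infty$. Otherwise the deficiency equals one, although the fixed size deficiencies tend to zero. Also, as $n$ and $N/n$ tend to infinity, imitating continuous monitoring between sample sizes $n$ and $N$ to a fixed accuracy takes an explicit constant times $\sqrt d\,(\log(N/n))^{3/2}$ looks.

Section 1 contains the definitions. Section 2 treats linear normal experiments. Section 3 studies $H$ and gives two examples. The limit theorem is proved in Section 4 and applied in Section 5. Numbering restarts in each section; Theorem 4.1 is Theorem 1 of Section 4.

## Section 1: Formulation

Let $F_\theta$ and $G_\theta$ be the laws of $\{X_t\}$ and $\{Y_t\}$, each with $m\le\infty$ stages and standard Borel sample spaces. Write $X_{(t)}=(X_1,\dots,X_t)$. For probability measures put
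$$\|P-P'\|=\sup_A|P(A)-P'(A)|,\qquad \rho(P,P')=\int\sqrt{dP\,dP'},\qquad h^2=1-\rho .$$
Then $h^2\le\|P-P'\|\le\sqrt2\,h$. With $\Phi$ the standard normal distribution function, let
$$\psi(x)=2\Phi(x/\sqrt8)-1,\qquad \psi(\infty)=1 .$$

**Definition 1:** A *sequential randomization* $K$ produces at stage $t$ a measurable function $Y'_t$ of $X_{(t)}$ and of an independent uniform variable. Denote the law of $\{Y'_t\}$ by $KF_\theta$. The *sequential deficiency* is
$$\delta=\inf_K\sup_\theta\|KF_\theta-G_\theta\| .$$
The *fixed size deficiency* $\delta_t$ is the same quantity for the one stage experiments $X_{(t)}$ and $Y_{(t)}$.

For losses in $[0,1]$, applying a procedure to $\{Y'_t\}$ instead of $\{Y_t\}$ changes its risk by at most $\|KF_\theta-G_\theta\|$. Dropping final stages, or merging consecutive stages in both experiments, cannot increase $\delta$. In particular $\sup_t\delta_t\le\delta$.

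The next lemma combines two known devices: the Hellinger process bound [9] and adaptive composition of Gaussian shifts [16].

**Lemma 1:** Let $G,G'$ be laws of a sequence of blocks, with conditional laws $G_j,G'_j$ for block $j$ given the past. Let kernels $K_j$, vectors $u_j,u'_j$ and numbers $e_j$ be functions of the past such that
$$h^2\big(G_j,K_jN(u_j,I)\big)\le e_j,\qquad h^2\big(G'_j,K_jN(u'_j,I)\big)\le e_j .$$
Then for $x,\sigma>0$,
$$\|G-G'\|\le 2\Phi(\sigma/2)-1+2\sqrt{2x}+G\Big(\sum e_j>x\ \text{ or }\ \sum|u'_j-u_j|^2>\sigma^2\Big).$$

**Proof:** Call block $j$ admissible if the two partial sums through $j$ are at most $x$ and $\sigma^2$. This is decided by the past. Define $G^1,G^2,G^3$ by using $K_jN(u_j,I)$, $K_jN(u'_j,I)$ and $G'_j$, respectively, on admissible blocks, and $G_j$ on the others. The laws $G^3$ and $G'$ agree where all blocks are admissible. So $\|G-G'\|$ is at most $\|G-G^3\|$ plus the last term in the statement. To bound $\|G-G^3\|$ it suffices to consider finitely many blocks.

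For the pairs $(G,G^1)$ and $(G^2,G^3)$, the conditional values of $h^2$ sum to at most $x$ on every path. Backward induction gives $\rho\ge1-x$, so each distance is at most $\sqrt{2x}$.

For $(G^1,G^2)$, keep the normal variables in the record, and append one more normal shift which brings the sum of squared shifts to exactly $\sigma^2$. The log likelihood ratio is then $M-\sigma^2/2$, where successive conditioning under $G^1$ gives $Ee^{sM}=e^{s^2\sigma^2/2}$ for all $s$. Thus $M\sim N(0,\sigma^2)$, and the enlarged records are at distance $2\Phi(\sigma/2)-1$. $\square$

## Section 2: Linear Normal Experiments

Let $X\sim N(U\theta,I)$ and $Y\sim N(V\theta,I)$, $\theta\in R^d$, with rows divided into $m<\infty$ stages. Let $U_t,V_t$ be the rows of stage $t$, and $U_{(t)},V_{(t)}$ the rows up to stage $t$. The information matrices are
$$A_t=U_{(t)}^\top U_{(t)},\qquad B_t=V_{(t)}^\top V_{(t)} .$$
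By Hansen and Torgersen [6] and Greenshtein [5, Example 5.1], $X$ is sequentially sufficient for $Y$ exactly when $A_t\ge B_t$ for all $t$.

For a covariance matrix $C$ on the space of $Y$, let $C_{(t)}$ be its leading block up to stage $t$. Define
$$\mathcal C=\{C\ge I:\ V_{(t)}^\top C_{(t)}^{-1}V_{(t)}\le A_t\ \text{ for all }t\}.$$
This set is closed and convex. Let $I+S$ be its point nearest to $I$ in Frobenius norm, and put $\Gamma=|S|_F$ and $\beta=|S|_{op}$. Finally let
$$\rho(C)=\rho\big(N(0,C),N(0,I)\big)=(\det C)^{1/4}\big/\det\big(\tfrac12(I+C)\big)^{1/2}.$$

**Theorem 1:** If $\mathcal C$ is empty, then $\delta=1$. Otherwise:

(i) $\sup_K\inf_\theta\rho(KF_\theta,G_\theta)=\max_{C\in\mathcal C}\rho(C)$. The supremum is attained by a linear map with independent normal noise.

(ii) In every dimension and for every finite $m$,
$$\delta\le\frac\Gamma{\sqrt8},\qquad \min(1,\Gamma)\le50\,\delta\sqrt{\log(e/\delta)},\qquad 1-\delta\le\Big(1+\frac{\Gamma^2}{4+4\Gamma}\Big)^{-1/4}.$$

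(iii) Along any sequence of such pairs of experiments with $\beta\to0$, we have $\delta-\psi(\Gamma)\to0$.

We do not know whether the logarithm in (ii) is necessary. The proof uses two lemmas. The first is a constructive form of Greenshtein's example.

**Lemma 1:** For $C\in\mathcal C$, a sequential linear map with independent centered normal noise transforms $X$ into $N(V\theta,C)$.

**Proof:** First suppose $C=I$. Put $R_t=(A_t-B_t)^{1/2}$ and $R_0=0$. The correspondence $(R_{t-1}\theta,U_t\theta)\mapsto(V_t\theta,R_t\theta)$ preserves length, so it extends to a linear contraction $O_t$. Suppose we hold a reserve $Z_{t-1}\sim N(R_{t-1}\theta,I)$ independent of earlier outputs. Apply $O_t$ to $(Z_{t-1},X_t)$ and add $N(0,I-O_tO_t^\top)$ noise. This gives $Y'_t$ and an independent new reserve $Z_t$.

In general write $C=DD^\top$ with $D$ lower triangular. The design $D^{-1}V$ has information $V_{(t)}^\top C_{(t)}^{-1}V_{(t)}\le A_t$. Generate it as above and multiply by $D$. $\square$

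The second lemma rules out gains from nonlinear procedures. Part (b) is a verification argument of the kind used in risk-sensitive linear control [8, 19].

**Lemma 2:** Let $(e,X_0,\dots,X_m)$ be centered normal, where $e=(e_1,\dots,e_m)$ has nonsingular covariance $C$. Let $N\ge0$ be such that $(Ne)_t$ is independent of $X_0,\dots,X_t$ for every $t$. Put $\gamma=|N^{1/2}CN^{1/2}|_{op}$. Let each $u_t$ be a function of $X_0,\dots,X_t$.

(a) For $x>0$, $\ P\big((e+u)^\top N(e+u)\le e^\top Ne-x\big)\le \exp(-x/(2\gamma))$.

(b) If $\gamma<1$, $W=N(I-CN)^{-1}$ and $\varphi(y)=\exp(-y^\top Wy/2)$, then $E\varphi(e+u)\le E\varphi(e)$.

**Proof:** Let $\xi$ be centered and jointly normal with the $X$'s, with $\xi_t$ independent of $X_0,\dots,X_t$. We claim that
$$E\exp\big(-u\cdot\xi-\tfrac12u^\top{\rm Cov}(\xi)u\big)=1. \tag{1}$$
Decompose $\xi$ into martingale differences $\Delta_1,\dots,\Delta_{m+1}$ by revealing $X_1,\dots,X_m$ after $X_0$, and then $\xi$ itself. Each $\Delta_j$ is normal and independent of the past, and its components of stage $t\ge j$ vanish. Hence $u\cdot\Delta_j$ involves only $u_1,\dots,u_{j-1}$, and is conditionally $N(0,u^\top{\rm Cov}(\Delta_j)u)$. Successive conditioning proves (1).

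For (a), apply (1) to $\xi=Ne/\gamma$. Since $NCN\le\gamma N$, we get $E\exp(-(2u\cdot Ne+u^\top Nu)/(2\gamma))\le1$. Now use Markov's inequality.

For (b), note that $W\ge0$ and $W(I+CW)^{-1}=N$. Under $d\tilde P\propto\varphi(e)\,dP$ the vector is still centered normal. The covariance of $e$ becomes $(C^{-1}+W)^{-1}$, and ${\rm Cov}(e,X)$ is multiplied on the left by $(I+CW)^{-1}$. So under $\tilde P$ the vector $\xi=We$ satisfies the hypothesis of (1), with covariance $W(C^{-1}+W)^{-1}W\le W$. Therefore
$$\frac{E\varphi(e+u)}{E\varphi(e)}=\tilde E\exp\big(-u\cdot We-\tfrac12u^\top Wu\big)\le1.\qquad\square$$

**Proof of Theorem 1:** Lemma 1 gives "$\ge$" in (i). With Pinsker's inequality it also gives
$$\delta\le\|N(0,I+S)-N(0,I)\|\le\Gamma/\sqrt8. \tag{2}$$

*The Bayes problem.* Fix $K$, and put $\delta_K=\sup_\theta\|KF_\theta-G_\theta\|$. Give $\theta$ the prior $N(0,\nu I)$, let $P'$ be the law of $Y'-V\theta$, and write $G=N(0,I)$. Then
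$$\|P'-G\|\le\delta_K,\qquad \rho(P',G)\ge\inf_\theta\rho(KF_\theta,G_\theta).$$

Prefix to $X$ a standard normal vector $X_0$ of the dimension of $Y$, adding zero rows to $U$. Call a matrix $L$ causal if $(LX)_t$ involves only $X_0,\dots,X_t$. Let $\mathcal C^\nu$ be the set of matrices
$${\rm Cov}(LX-V\theta)=LL^\top+\nu(LU-V)(LU-V)^\top,\qquad L\text{ causal}.$$
It is closed, and contains $\mathcal C$ by Lemma 1. Because of $X_0$, it is stable under adding a nonnegative definite matrix.

Every limit point $C\ge I$ of matrices $C^\nu\in\mathcal C^\nu$, $\nu\to\infty$, lies in $\mathcal C$. Indeed, the corresponding matrices $L$ are bounded, and a limit of them satisfies $LU=V$ and $LL^\top\le C$. Its leading blocks satisfy $V_{(t)}=L_{(t)}U_{(t)}$ and $|C_{(t)}^{-1/2}L_{(t)}|_{op}\le1$, which gives the inequalities defining $\mathcal C$.

Minimize either $-\log\rho(C)$ or $|C-I|_F^2$ over $\mathcal C^\nu$. Both have compact sublevel sets. Up to positive factors, the respective gradients at a minimizer $C$ are
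$$N=(C-I)C^{-1}(I+C)^{-1},\qquad N=C-I .$$
Adding nonnegative definite matrices shows that $N\ge0$, hence $C\ge I$. Let $e=LX-V\theta$ be the minimizing error. Varying $L$ shows that $(Ne)_t$ is uncorrelated with $X_0,\dots,X_t$. Thus Lemma 2 applies to any positive multiple of $N$, with $u=Y'-LX$, after conditioning on the auxiliary variable of $K$. The law of $e+u$ is $P'$.

*Part (i).* For the first minimizer, $\gamma<1$ and $W=(I-C^{-1})/2$. So $\varphi$ is proportional to $(dG/dN(0,C))^{1/2}$. By Cauchy–Schwarz and Lemma 2(b),
$$\rho(P',G)^2\le E_{P'}\varphi\cdot E_G\varphi^{-1}\le E\varphi(e)\cdot E_G\varphi^{-1}=\rho(C)^2 .$$
If $\inf_\theta\rho(KF_\theta,G_\theta)>0$, these minimizers are therefore bounded as $\nu\to\infty$, and have a limit point in $\mathcal C$. This proves (i), and also the assertion for empty $\mathcal C$.

*Part (ii).* Let $C\in\mathcal C$, and let $s_i\ge0$ be the eigenvalues of $C-I$. Since $s_i\le|C-I|_F$ and $|C-I|_F\ge\Gamma$,
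$$\rho(C)^{-4}=\prod\Big(1+\frac{s_i^2}{4+4s_i}\Big)\ge1+\frac{\Gamma^2}{4+4\Gamma}.$$
With (i) this gives the third inequality. For $\Gamma\ge1$ it gives $\delta\ge1-(8/9)^{1/4}>1/50$, and hence the second.

Let $0<\Gamma<1$. The Frobenius minimizers $I+S^\nu$ satisfy $|S^\nu|_F\le\Gamma$, so $S^\nu\to S$ by uniqueness of the nearest point. The bounds below are continuous in $S^\nu$; we derive them for $S^\nu$, omit the superscript, and let $\nu\to\infty$.

Take $p\ge1$, $\kappa=1/(4\sqrt p)$ and $N=\kappa S/\Gamma$. Then $\gamma\le1/2$. The matrices $S$ and $W$ commute, and their eigenvalues satisfy $\kappa s_i/\Gamma\le w_i\le2\kappa s_i/\Gamma\le1/2$. Lemma 2(b) gives
$$\frac{E_{P'}\varphi}{E_G\varphi}\le\prod\Big(1+\frac{s_iw_i}{1+w_i}\Big)^{-1/2}\le\big(1+\tfrac23\kappa\Gamma\big)^{-1/2}\le1-\frac{\kappa\Gamma}4 .$$
On the other hand, Hölder's inequality gives $E_G\varphi-E_{P'}\varphi\le(E_G\varphi^p)^{1/p}\delta_K^{1-1/p}$, and
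$$\frac{(E_G\varphi^p)^{1/p}}{E_G\varphi}=\prod\frac{(1+w_i)^{1/2}}{(1+pw_i)^{1/(2p)}}\le\exp\Big(\frac p4\sum w_i^2\Big)\le e^{1/16}.$$
Thus $\Gamma\le16e^{1/16}\sqrt p\,\delta^{1-1/p}$. In particular $\delta>0$, and the choice $p=\log(e/\delta)$ finishes (ii).

*Part (iii).* By (ii) and passage to subsequences, assume $\Gamma$ has a limit in $(0,\infty)$. Since $\beta\to0$, the log likelihood ratio of $N(0,I+S)$ to $G$ is asymptotically $N(-\Gamma^2/4,\Gamma^2/2)$ under $G$. So (2) gives $\delta\le\psi(\Gamma)+o(1)$.

Consider the event $\{y^\top Sy\le{\rm tr}\,S+\Gamma^2/2\}$. Under $G$ and $N(0,I+S)$ the quadratic form is asymptotically normal with variance $2\Gamma^2$, and means ${\rm tr}\,S$ and ${\rm tr}\,S+\Gamma^2$. The event has $G$-probability $\Phi(\Gamma/\sqrt8)+o(1)$. Apply Lemma 2(a) with $N=S$, $\gamma=\beta(1+\beta)$ and $x=\sqrt\beta$. Its $P'$-probability is then at most $\Phi(-\Gamma/\sqrt8)+o(1)$, uniformly in $K$. $\square$

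This gives a quantitative form of Greenshtein's theorem, with no commutativity assumption on the designs.

**Corollary 1:** For the experiments of this section, $\ \max_t\delta_t\le\delta\le100\big(\sum_t\delta_t^2\big)^{1/2}$.

**Proof:** We may assume all $\delta_t<1/100$. The classical fixed size formula (see [17]) says that, when $\delta_t<1$, we have $\ker A_t\subset\ker B_t$ and
$$\delta_t=\|N(0,I+S_t)-N(0,I)\|,$$
where $S_t$ is the positive part of $V_{(t)}A_t^+V_{(t)}^\top-I$. By [3, Theorem 1.1] this distance is at least $\min(1,|S_t|_F)/100$. Taking Schur complements gives $V_{(t)}^\top(I+S_t)^{-1}V_{(t)}\le A_t$.

Pad each $S_t$ with zeros and put $S_*=(\sum S_t^2)^{1/2}$. The square root is operator monotone, so $S_*\ge S_t$ for all $t$. Hence $I+S_*\in\mathcal C$, and $\Gamma^2\le\sum|S_t|_F^2\le10^4\sum\delta_t^2$. Apply (2). $\square$

## Section 3: The Energy of a Shortfall

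Let $1\le b_1\le b_2\le\cdots$ be integers, let $r_t\in[0,1]$, and put $\eta=\sup_tr_t$. Later $r_t$ will be the fraction of information missing at stage $t$.

**Definition 1:** Let $H$ be the least nondecreasing concave function on $[0,\infty)$ with $H(0)=0$ and $H(b_t^2)\ge r_tb_t$ for all $t$. The *energy* is
$$\mathcal E=\int_0^\infty H'(z)^2\,dz .$$

**Lemma 1:**

(i) $0\le H'(z)\le H(z)/z\le\eta/\sqrt z$.

(ii) If $m<\infty$, then $H(z)=\sum w_t\min(z,b_t^2)$ with $w_t\ge0$. The stages with $w_t>0$ can be taken to have distinct $b_t$ and $H(b_t^2)=r_tb_t>0$. Moreover
$$\mathcal E=\sum_{s,t}w_sw_t\min(b_s,b_t)^2=\sum_tw_tr_tb_t, \tag{3}$$
$$\sum_{x\le b_t<2x}w_tb_t\le2\eta\quad(x>0),\qquad \sum_tw_tb_t\le\eta+\sqrt{\mathcal E\log(b_m/b_1)}. \tag{4}$$

(iii) $\mathcal E$ is the minimum of $\int g'^2$ over absolutely continuous $g$ with $g(0)=0$ and $g(b_t^2)\ge r_tb_t$. The energies $\mathcal E_t$ of the first $t$ stages increase to $\mathcal E$, and $\sqrt{\mathcal E_{t+1}}\le\sqrt{\mathcal E_t}+\eta$, with $\mathcal E_0=0$.

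(iv) Let $\bar r_j=\sup\{r_t:2^j\le b_t<2^{j+1}\}$, with $\sup\emptyset=0$. Then $\frac3{64}\sum\bar r_j^2\le\mathcal E\le\frac{16}3\sum\bar r_j^2$.

**Proof:** (i) holds because $\eta\sqrt z$ is a concave majorant.

In (ii), $H$ is piecewise linear and $w_t$ is the drop in slope at a vertex. This gives (3). The first part of (4) follows from $\sum_{b_t\ge x}w_t\le H(x^2)/x^2$. For the second, write $\sum w_tb_t=\int_0^{b_m^2}H'(z)\,dz/(2\sqrt z)$. The range $z\le b_1^2$ contributes at most $\eta$, and Cauchy–Schwarz bounds the rest.

For (iii) with $m<\infty$, we have $\int g'H'=\sum w_tg(b_t^2)\ge\mathcal E$; now apply Cauchy–Schwarz. For $m=\infty$, the majorants of the first $t$ stages increase to $H$. By concavity their derivatives converge almost everywhere, so Fatou's lemma and the finite case give the claim. The last inequality follows by adding $r_{t+1}\min(z,b_{t+1}^2)/b_{t+1}$ to the majorant of the first $t$ stages.

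For the upper bound in (iv), take $g'=2^{3-j}\bar r_j/3$ on $[4^{j-1},4^j)$. For the lower bound, use $H\ge2^j\bar r_j$ on $[4^{j+1},4^{j+2}]$ in Hardy's inequality $\int(H/z)^2dz\le4\mathcal E$. $\square$

Summing (4) over dyadic ranges gives, for every $c>0$,
$$\sum_tw_tb_t^{1-c}\le C_c\,\eta,\qquad\sum_{b_t\le x}w_tb_t^{3/2}\le C\eta\sqrt x. \tag{5}$$

**Example 1:** Observations are $N(\theta,I)$ in $R^d$, and an estimate $\hat\theta_t$ is required at every stage. Consider the total error $\sum w_tb_t^2|\hat\theta_t-\theta|^2$. For sample means of $b_t$ observations, its mean is $d\sum w_tb_t$ and its variance is $2d\mathcal E$. With $(1-r_t)b_t$ observations the mean rises by at least $d\mathcal E$, by (3). So the shortfall is visible as a shift of $\sqrt{d\mathcal E/2}$ standard deviations. Section 4 shows that this kind of decision problem is asymptotically the worst one.

**Example 2:** In the same model take $m=n^2$ stages, $b_t=n2^t$ and $r_t=1/n$. Then $\mathcal E=(m+2)/(3n^2)\to1/3$, while $\delta_t=O(1/n)$ by (2). Theorem 4.1, applied with $\theta$ restricted to a ball, gives $\liminf\delta\ge\psi(\sqrt{d/3})>0$. Thus completeness does not make $\sup\delta_t\to0$ imply $\delta\to0$. Also, the $\ell^2$ norm in Corollary 2.1 cannot be replaced by an $\ell^p$ norm with $p>2$.

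## Section 4: Regular Parametric Models

Let $\Theta\subset R^d$ be compact and convex with nonempty interior.

**Definition 1:** A model $\{P_\theta:\theta\in\Theta\}$ is *regular* if:

(i) The $P_\theta$ are distinct and have positive densities $p_\theta$ with respect to a common measure.

(ii) $\log p_\theta(x)$ is three times continuously differentiable in $\theta$. Its derivatives of orders 1 to 3 are bounded on $\Theta$ by a function $D(x)$ with $\sup_\theta E_\theta e^{cD}<\infty$ for some $c>0$.

(iii) The Fisher information $J_P(\theta)$ is nonsingular on $\Theta$.

Minimal exponential families, discrete or continuous, are regular when $\Theta$ lies in the interior of the natural parameter set. So are the Cauchy and logistic location families. Completeness is not assumed.

Fix regular models $P$ and $Q$ on $\Theta$. Let $\lambda$ be the maximum over $\theta$ of the largest eigenvalue of $J_P^{-1}J_Q$. Let $k$ be the largest multiplicity with which $\lambda$ occurs. When $P=Q$, we have $\lambda=1$ and $k=d$.

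Let $a_t\ge0$ and $b_t\ge1$ be nondecreasing integer *schedules*. At stage $t$, the first experiment has revealed $a_t$ terms of an i.i.d. sequence from $P_\theta$, and the second has revealed $b_t$ terms from $Q_\theta$. Define $\eta$ and $\mathcal E$ as in Section 3, with
$$r_t=\Big(1-\frac{a_t}{\lambda b_t}\Big)_+ .$$

**Theorem 1:** Consider a sequence of pairs of schedules with $b_1\to\infty$ and $\eta\to0$. The number of stages $m\le\infty$ may vary. Assume one of the following:

(A) The set of $\theta$ at which $\lambda$ has multiplicity $k$ has nonempty interior.

(B) $m<\infty$ and $\log(b_m/b_1)=o(\sqrt{b_1})$.

Then
$$\delta=\psi\big(\sqrt{k\mathcal E}\big)+o(1).$$
The upper bound holds without (A) or (B).

The case of one stage shows that $b_1\to\infty$ and $\eta\to0$ imply $\sup_t\delta_t\to0$. So any positive limit in the theorem is a purely sequential effect.

We need three lemmas. Constants $C$ depend only on the models. We write $\xi=O_*(x)$ if $(E|\xi|^p)^{1/p}\le C_px$ for every $p\ge1$, uniformly in $\theta$ and all indices. Let $s_\theta$ be the score, and $S_n=S_n(\theta)$ its sum over $n$ observations. Superscripts $P,Q$ indicate the model when necessary.

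Regularity justifies differentiation under the integral and makes $J$ Lipschitz. By Taylor's formula, for $|\theta-\tau|$ below a fixed constant,
$$\big\|p_\theta/p_\tau-1-(\theta-\tau)\cdot s_\tau\big\|_{L^2(P_\tau)}\le C|\theta-\tau|^2. \tag{6}$$
Consequently $h(P_\theta,P_\tau)\le C|\theta-\tau|$ and $\|P_\theta-P_\tau\|\ge|\theta-\tau|/C$ on $\Theta$. Near the diagonal the latter uses $E|v\cdot s_\tau|\ge|v|/C$, which follows from nonsingularity and bounded fourth moments. Elsewhere it follows from compactness.

**Lemma 1:** There are estimators $T_n$ with $T_n-\theta=J(\theta)^{-1}S_n/n+O_*(n^{-4/5})$.

**Proof:** We apply Le Cam's one step correction to Yatracos' minimum distance estimator [20]. Take a $1/n$-net $\{\theta_i\}$ of size $O(n^d)$, and the sets $\{p_{\theta_i}>p_{\theta_j}\}$. Let $\tilde\theta$ be the net point minimizing the largest discrepancy on these sets between its law and the empirical measure. Then $\|P_{\tilde\theta}-P_\theta\|$ is at most $C/n$ plus twice the largest discrepancy for $P_\theta$. Hoeffding's inequality gives $\tilde\theta-\theta=O_*(n^{-2/5})$.

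Put $T_n=\tilde\theta+J(\tilde\theta)^{-1}S_n(\tilde\theta)/n$. Taylor's formula and $\nabla S_n(\theta)/n=-J(\theta)+O_*(n^{-1/2})$ give the expansion. $\square$

The next two lemmas use a theorem of Bonis [2, Theorem 1]. A standardized sum of $n$ i.i.d. centered vectors with identity covariance can be coupled with $N(0,I)$ at mean square distance at most $C/n$. Here $C$ depends only on the dimension and a bound on the fourth moment.

**Lemma 2:** For $\tau\in\Theta$ and $n\ge1$ there are kernels $K^\uparrow$ from samples of size $n$ to $R^d$, and $K^\downarrow$ in the opposite direction, with the following property. For all $\theta\in\Theta$, with $u=\sqrt n\,J(\tau)^{1/2}(\theta-\tau)$,
$$h^2\big(K^\uparrow P_\theta^n,N(u,I)\big)+h^2\big(P_\theta^n,K^\downarrow N(u,I)\big)\le C\big(n^2|\theta-\tau|^4+|\theta-\tau|^2\big).$$

**Proof:** Couple a sample from $P_\tau^n$ with $Z\sim N(0,I)$ so that $Z_n=(nJ(\tau))^{-1/2}S_n(\tau)$ satisfies $E|Z_n-Z|^2\le C/n$. Let $K^\uparrow,K^\downarrow$ be the two conditional laws of this coupling. We may assume $n|\theta-\tau|^2$ is small, since otherwise the bound is trivial.

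With respect to the coupling, consider the densities $f=dP_\theta^n/dP_\tau^n$ and $g=\exp(u\cdot Z-|u|^2/2)$. Let $\chi^2=E_\tau(p_\theta/p_\tau-1)^2$. The terms of degree at least two in the product $f$ have second moment $(1+\chi^2)^n-1-n\chi^2$. With (6), this gives $E(f-1-u\cdot Z_n)^2\le C|u|^4$. Also $E(g-1-u\cdot Z)^2\le C|u|^4$. Hence
$$E(f-g)^2\le C(|u|^4+|u|^2/n).$$
Now $(\sqrt f-\sqrt g)^2\le2(f-g)^2+1_{\{g<1/2\}}$, and $P(g<1/2)\le C|u|^4$. Taking the two marginals proves the lemma. $\square$

**Lemma 3:** Consider a sequence of finite schedules with $\eta\to0$ and $\mathcal E\to\mathcal E_*\in(0,\infty)$. Suppose $\mu_t=(1+o(1))w_tb_t$ and $n_t=(c+o(1))b_t$ uniformly over stages with $w_t>0$, where $c>0$ and the $n_t$ are integers. Let $\Xi_n$ be partial sums of i.i.d. centered vectors in $R^k$ with identity covariance and uniformly bounded fourth moments. Then, uniformly in their law,
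$$\sum_t\mu_t\big(|\Xi_{n_t}|^2/n_t-k\big)\ \Rightarrow\ N(0,2k\mathcal E_*).$$

**Proof:** Couple the sums between consecutive squares, independently, with normal vectors. Each block costs $O(1)$ in mean square. This gives a standard normal random walk $B_n$ with $E|\Xi_n-B_n|^2\le C\sqrt n$. Replacing $\Xi$ by $B$ changes the statistic in $L^1$ by at most $C\sum w_tb_t^{3/4}\le C\eta$.

The resulting Gaussian quadratic form has as eigenvalues those of the matrix $\big(\mu_t\sqrt{\min(n_s,n_t)/\max(n_s,n_t)}\big)_{s,t}$, each repeated $k$ times. By (4) the row sums, and so the eigenvalues, are $O(\eta)$. By (3) the variance tends to $2k\mathcal E_*$. Lindeberg's theorem applies. $\square$

**Proof of Theorem 1:** By passing to subsequences, assume $\mathcal E\to\mathcal E_*\in[0,\infty]$.

The matrix $\Lambda(\theta)=\lambda^{-1}J_Q^{1/2}J_P^{-1}J_Q^{1/2}$ has eigenvalues in $(0,1]$. By compactness there is $\gamma\in(0,1/2)$ such that at most $k$ of them exceed $1-2\gamma$ at any $\theta$. Let $\chi$ equal $0$ below $1-2\gamma$, equal $1$ above $1-\gamma$, and be linear between. Put
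$$\Pi(\theta)=\chi(\Lambda(\theta)),\qquad R(\theta)=\Pi(\theta)J_Q(\theta)^{1/2}.$$
Both are Lipschitz, $0\le\Pi\le I$, and $\Pi$ has rank at most $k$. The matrix $\Pi$ selects the directions in which the first experiment has little information to spare.

### Upper bound

We may assume $\mathcal E_*<\infty$. The randomization stretches short blocks of observations from $P$ into slightly more informative blocks from $Q$. It fills the missing part of the mean with the current estimate.

*Allocation of observations.* Put $\varepsilon(x)=2xH'(x^2)$. Then
$$0\le\varepsilon\le2\eta,\qquad\int_0^{b_t}\varepsilon\ge r_tb_t,\qquad\int_0^\infty\varepsilon(x)^2\frac{dx}x=2\mathcal E .$$
Let $j_0=\lfloor b_1^{1/6}\rfloor$. Compute $T^P_{j_0^3}$, project it onto $\Theta$, and draw the first $j_0^2$ outputs from $Q$ at that point. The total variation error is $O(j_0^{-1/2})$. Later steps use only earlier outputs and fresh inputs, so we may treat these first outputs as exact.

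For $j\ge j_0$, block $j$ consists of outputs $j^2+1,\dots,(j+1)^2$. It has length $n_j=2j+1$ and uses
$$n'_j=\Big\lfloor\lambda\int_{j^2}^{(j+1)^2}\big(1-\varepsilon(x)-x^{-1/4}\big)dx\Big\rfloor$$
fresh inputs. For large $b_1$, the number of inputs needed to produce $b_t$ outputs is at most
$$j_0^3+\lambda\big(b_t-r_tb_t-\tfrac12b_t^{3/4}+2\sqrt{b_t}+1\big)\le\lambda(1-r_t)b_t\le a_t .$$
So the randomization is sequential. Put $q_j=(n'_j/\lambda n_j)^{1/2}\le1$. These numbers tend to $1$ uniformly.

*One block.* Let $T=T^Q_{j^2}$ be computed from earlier outputs. Let $\tau_j$ be a point nearest to $T$ in a fixed finite $1/j$-net of $\Theta$. Evaluate all matrices at $\tau_j$, and put
$$O=q_j^{-1}\big(I-(1-q_j)\Pi\big)J_Q^{1/2}(\lambda J_P)^{-1/2}.$$
Then $OO^\top=q_j^{-2}(I-(1-q_j)\Pi)^2\Lambda$. On eigenvectors with $\Pi=1$ this equals $\Lambda$, and on the others it is at most $q_j^{-2}(1-\gamma)$. Thus $O$ is eventually a contraction.

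Apply the kernel $K^\uparrow$ for $(P,\tau_j,n'_j)$ to the fresh inputs, obtaining $Z$. With $\zeta$ an independent standard normal vector, form
$$Z'=OZ+(I-OO^\top)^{1/2}\zeta+(1-q_j)\sqrt{n_j}\,R\,(T-\tau_j).$$
Produce the block by applying the kernel $K^\downarrow$ for $(Q,\tau_j,n_j)$ to $Z'$.

If $Z$ had exactly the normal law in Lemma 2, then $Z'$ would be $N(u'_j,I)$, where
$$u'_j=u_j+(1-q_j)\sqrt{n_j}\,R(\tau_j)(T-\theta),\qquad u_j=\sqrt{n_j}\,J_Q(\tau_j)^{1/2}(\theta-\tau_j).$$
So Lemma 1.1 applies to the true and simulated sequences, with $e_j=C(j^2|\tau_j-\theta|^4+|\tau_j-\theta|^2)$.

*Accumulated error.* Both sums in Lemma 1.1 are evaluated under true sampling from $Q_\theta$. There $\tau_j-\theta=O_*(1/j)$, so $E\sum e_j=O(1/j_0)$.

Put $c_j=(1-q_j)^2n_j/j^2$, and let $\bar\varepsilon_j$ be the average of $\varepsilon$ over block $j$. Uniformly in $j$,
$$1-q_j=\big(\tfrac12+o(1)\big)\bar\varepsilon_j+O(j^{-1/2}).$$
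By the inequalities of Jensen and Minkowski,
$$\sum c_j\le\tfrac12\mathcal E_*+o(1),\qquad\sup_jjc_j\to0 .$$
Let $\xi_j=\Pi(\theta)J_Q(\theta)^{-1/2}S^Q_{j^2}/j$. Lemma 1 gives
$$|u'_j-u_j|^2=c_j\big(|\xi_j|^2+O_*(j^{-3/5})\big).$$
We have $E|\xi_j|^2\le k$. For $i\le j$, independence of increments gives ${\rm Cov}(|\xi_i|^2,|\xi_j|^2)=(i/j)^2{\rm Var}|\xi_i|^2\le C(i/j)^2$. Hence ${\rm Var}\sum c_j|\xi_j|^2\le C(\sup_jjc_j)\sum c_i\to0$.

It follows that for each $x>0$, with probability tending to one uniformly in $\theta$,
$$\sum e_j\le x,\qquad\sum|u'_j-u_j|^2\le\tfrac12k\mathcal E_*+x .$$
Apply Lemma 1.1 and let $x\downarrow0$. This yields $\limsup\delta\le\psi(\sqrt{k\mathcal E_*})$.

### Lower bound

By Lemma 3.1(iii), we can drop final stages so that $m<\infty$ and the energy converges to any prescribed number in $(0,\mathcal E_*)$. It therefore suffices to treat $m<\infty$ and $0<\mathcal E_*<\infty$.

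*The decision problem.* Put $n=b_1$. Choose a ball $\Theta_0\subset\Theta$ of radius $cn^{-1/4}$ on which $\Lambda$ has $k$ eigenvalues at least $1-g$. Under (A) we can take $g=0$. Under (B), convexity lets us place the ball within $O(n^{-1/4})$ of a point of multiplicity $k$, so $g=O(n^{-1/4})$. In both cases $\Pi$ is eventually a projection of rank $k$ on $\Theta_0$, and (4) gives
$$g\sum w_tb_t\to0. \tag{7}$$

Keep only the stages with $w_t>0$, and renumber them. At these stages the $b_t$ are distinct integers at least $n$, and $a_t=\lambda(1-r_t)b_t$. The statistician reports $\hat\theta_t\in R^d$ at each stage. Put
$$W(\hat\theta)=\sum_tw_tb_t^2\,|R(\theta)(\hat\theta_t-\theta)|^2 .$$
Call it a *success* if
$$|\hat\theta_t-\theta|\le b_t^{-2/5}\ \text{ for all }t,\qquad W(\hat\theta)\le k\sum w_tb_t+\tfrac12k\mathcal E .$$

In the second experiment use $\hat\theta_t=T^Q_{b_t}$. The first condition holds with probability tending to one, by Lemma 1 and a union bound. By Lemma 1 and (5), $W(\hat\theta)$ differs from $\sum w_t|\Pi J_Q^{-1/2}S^Q_{b_t}|^2$ by $O(\eta)$ in $L^1$. So Lemma 3 gives, uniformly on $\Theta_0$,
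$$P(\text{success})\to\Phi\big(\sqrt{k\mathcal E_*/8}\big). \tag{8}$$

*Posterior means in the first experiment.* Let the prior $\pi$ be the density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball, rescaled to $\Theta_0$. Probabilities and $O_*$ now refer to the joint law of $\theta$ and the data. In particular $\nabla\log\pi(\theta)=O_*(n^{1/4})$.

Let $\mathcal F_t$ be generated by the first $a_t$ observations and any auxiliary randomization. Put
$$\bar\theta_t=E(\theta\mid\mathcal F_t),\qquad v_t=E(|\theta-\bar\theta_t|^2\mid\mathcal F_t),\qquad\Psi_t=S^P_{a_t}(\theta)+\nabla\log\pi(\theta).$$
As in the proof of the van Trees inequality [4], integration by parts gives
$$E(f\cdot\Psi_t+{\rm div}f\mid\mathcal F_t)=0 \tag{9}$$
for Lipschitz vector fields $f(\theta)$, which may depend on $\mathcal F_t$.

Taking for $f$ the rows of $J_P^{-1}$ gives $E(J_P^{-1}S^P_{a_t}\mid\mathcal F_t)=O_*(n^{1/4})$. Conditioning the expansion of Lemma 1 then gives $T^P_{a_t}-\bar\theta_t=O_*(b_t^{-3/4})$. Thus
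$$\bar\theta_t-\theta=J_P(\theta)^{-1}S^P_{a_t}/a_t+O_*(b_t^{-3/4}). \tag{10}$$
Taking $f=\bar\theta_t-\theta$ in (9) and using (10),
$$a_tE\big((\bar\theta_t-\theta)^\top J_P(\theta)(\bar\theta_t-\theta)\mid\mathcal F_t\big)=d+O_*(b_t^{-1/4}).$$
By a union bound, there is a constant $C_0$ such that with probability tending to one,
$$|\bar\theta_t-\theta|\le b_t^{-2/5}\quad\text{and}\quad v_t\le C_0/b_t\qquad\text{for all }t. \tag{11}$$

The vector $RJ_P^{-1}s_\theta$ has covariance $\lambda\Pi\Lambda\Pi\ge\lambda(1-g)\Pi$. Standardize it on the range of $\Pi$, and call its partial sums $\Xi$. By (10) and (5),
$$W(\bar\theta)\ge\sum\mu_t|\Xi_{a_t}|^2/a_t-o_P(1),\qquad\mu_t=\frac{(1-g)w_tb_t}{1-r_t}.$$
By (3) and (7), $\sum\mu_t\ge\sum w_tb_t+\mathcal E-o(1)$. Lemma 3, applied conditionally on $\theta$, shows that for any sequence $x\to0$,
$$P\Big(W(\bar\theta)\le k\sum w_tb_t+\tfrac12k\mathcal E+x\Big)\le\Phi\big(-\sqrt{k\mathcal E_*/8}\big)+o(1). \tag{12}$$

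*Arbitrary procedures.* Success is a threshold event, so a statistician might gain by departing from the posterior mean in the light of earlier errors. We show that this gain vanishes.

Put $R_t=R(\bar\theta_t)$, $\bar\theta_{m+1}=\theta$ and $\Delta_s=\bar\theta_{s+1}-\bar\theta_s$. Let $\Omega_s=\{v_t\le C_0/b_t\text{ for all }t\le s\}$. For an adapted sequence $y$ define
$$U(y)=\sum_tw_tb_t^2|y_t|^2,\qquad M(y)=\sum_s1_{\Omega_s}\Big(\sum_{t\le s}w_tb_t^2R_t^\top y_t\Big)\cdot\Delta_s .$$
We claim that for bounded $y$,
$$EM(y)^2\le C\eta\,EU(y). \tag{13}$$
The terms of $M(y)$ are orthogonal. By Cauchy–Schwarz and (5),
$$\Big|\sum_{t\le s}w_tb_t^2R_t^\top y_t\Big|^2\le C\eta\,b_s^{1/2}\sum_{t\le s}w_tb_t^{5/2}|y_t|^2 .$$
So it suffices to show that
$$E\Big(\sum_{s\ge t}1_{\Omega_s}b_s^{1/2}|\Delta_s|^2\ \Big|\ \mathcal F_t\Big)\le Cb_t^{-1/2}.$$
Group the stages according to $2^ib_t\le b_s<2^{i+1}b_t$, and condition at the first stage $s_i$ of a group. Since $E(\sum_{s\ge s_i}|\Delta_s|^2\mid\mathcal F_{s_i})=v_{s_i}$, the group contributes at most $C(2^ib_t)^{-1/2}$. Summing over $i$ proves (13).

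Now let $y$ be any adapted sequence, and let $x>0$. Obtain $y^{(i)}$ by setting $y_t=0$ from the first stage at which the partial sum of $U(y)$ exceeds $2^{i+1}x$. Suppose $2M(y)-U(y)>x$ and $(2^i-1)x\le U(y)<(2^{i+1}-1)x$. Then $y=y^{(i)}$ and $2M(y^{(i)})>2^ix$. By (13) and Chebyshev's inequality,
$$P\big(2M(y)-U(y)>x\big)\le\sum_{i\ge0}\frac{C\eta\,2^{i+1}x}{4^ix^2}\le\frac{C\eta}x. \tag{14}$$

Given a procedure $\hat\theta$, take $y_t=R_t(\hat\theta_t-\bar\theta_t)$. When success and (11) both occur, replacing $R(\theta)$ by $R_t$ changes $W(\hat\theta)$ and $W(\bar\theta)$ by at most $C\sum w_tb_t^{4/5}\le C\eta$. Expanding the squares on that event gives
$$W(\hat\theta)\ge W(\bar\theta)+U(y)-2M(y)-C\eta .$$
Use (14) with $x=\sqrt\eta$, and then (12). Uniformly over all procedures in the first experiment,
$$P(\text{success})\le\Phi\big(-\sqrt{k\mathcal E_*/8}\big)+o(1).$$
This applies to the estimators $T^Q_{b_t}$ computed from the output of any sequential randomization. Comparison with (8) gives $\liminf\delta\ge\psi(\sqrt{k\mathcal E_*})$. $\square$

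**Remark 1:** The lower bound comes from a single decision problem with 0–1 loss. Hence Theorem 1 also holds if deficiency is defined through comparison of risk functions for losses in $[0,1]$.

## Section 5: Applications

**Delayed observations.** Fix two infinite schedules. Let $\delta^{[n]}$ be the deficiency for the schedules $(a_t,b_t)_{t\ge n}$, so that decisions begin at stage $n$.

**Theorem 1:** Let $P,Q$ be regular and satisfy (A). Suppose $b_t\to\infty$ and $r_t\to0$. If $\sum_j\bar r_j^2<\infty$, then $\delta^{[n]}\to0$. Otherwise $\delta^{[n]}=1$ for every $n$.

**Proof:** By Lemma 3.1(iv), the energy of the tail tends to zero in the first case and is infinite in the second. By Theorem 4.1, $\delta^{[n]}$ tends to $0$ or to $1$ accordingly. Since $\delta^{[n]}$ is nonincreasing, a limit of $1$ forces every term to equal $1$. $\square$

**Corollary 1:** Let $P=Q$ be regular, $b_t=t$ and $a_t=t-\ell(t)$. Suppose $0\le\ell(t)=o(t)$, and that $\ell(t)$ and $t-\ell(t)$ are nondecreasing. Then $\delta^{[n]}\to0$ if
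$$\sum_t\frac{\ell(t)^2}{t^3}<\infty ,$$
and otherwise $\delta^{[n]}=1$ for every $n$.

**Proof:** We have $\ell(2^j)/2^j\le\bar r_j\le\ell(2^{j+1})/2^j$, so the series converges exactly when $\sum\bar r_j^2$ does. $\square$

**Example 1:** A delay of order $t/(\log t)^c$, $c>0$, is eventually harmless exactly when $c>1/2$. For every $c>0$ it is asymptotically harmless at each fixed sample size.

**The number of interim looks.** Let $P=Q$, and suppose decisions may be required at all times $n\le t\le N$. Under continuous monitoring $b_t=t$. A group sequential plan is a fixed set of looks in $\{1,\dots,N\}$; then $a_t$ is the last look not exceeding $t$, or $0$ if there is none. Let $\kappa(\alpha)$ be the least number of looks in a plan with $\delta\le\alpha$.

**Theorem 2:** Fix a regular $d$-dimensional model and $0<\alpha<1$. As $n\to\infty$ and $L=\log(N/n)\to\infty$,
$$\kappa(\alpha)\sim\frac{\sqrt d\;L^{3/2}}{4\,\Phi^{-1}\big((1+\alpha)/2\big)} .$$
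Geometrically spaced looks are asymptotically optimal.

**Proof:** Fix $c>0$ and take $M\sim cL^{3/2}$ looks, at $\lceil ne^{iL/M}\rceil$ for $0\le i<M$. Then $r_t\le L/M\to0$. Lemma 3.1(iii), with $g(z)=(L/M)\min(z/n,\sqrt z,N)$, gives
$$\mathcal E\le(L/M)^2(1+L/2)\to1/(2c^2).$$

Conversely, take any plan with at most $cL^{3/2}$ looks. Add looks at $N$ and at all points $\lceil n\exp(iL^{-1/4})\rceil\le N$, $i\ge0$. This does not increase $\delta$, and makes $\eta\to0$. The looks in $[n,N]$ are now $n=n_0<\dots<n_M=N$, with $M\le(c+o(1))L^{3/2}$. The gaps $g_i=\log(n_{i+1}/n_i)$ tend to zero uniformly and sum to $L$.

At time $n_{i+1}-1$ the shortfall is $n_{i+1}-1-n_i$. By concavity, $H(z)+1\ge e^{-2g_i}(n_{i+1}-n_i)$ for $z\ge n_i^2$. Therefore
$$\int_{n^2}^{N^2}\Big(\frac{H(z)+1}z\Big)^2dz\ge\sum_ie^{-4g_i}(e^{g_i}-1)^2(1-e^{-2g_i})=(2+o(1))\sum_ig_i^3\ge(2+o(1))\frac{L^3}{M^2}.$$
By the inequalities of Hardy and Minkowski, the left side is at most $(2\sqrt{\mathcal E}+1/n)^2$. So $\liminf\mathcal E\ge1/(2c^2)$.

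By Theorem 4.1, the least deficiency attainable with $cL^{3/2}$ looks tends to $2\Phi(\sqrt d/(4c))-1$. This limit is continuous and strictly decreasing in $c$. Setting it equal to $\alpha$ gives the result. $\square$
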